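# Rough components in joint grid point and response models: two intensity components versus three

Claude

*Autonomous unpublished manuscript*

## Abstract

Gervini and Baur modeled longitudinal data with informative observation times through jointly normal component scores. They estimated the score cross-covariance at rate $n^{-1/2}$, assuming that all functional parameters belong to a known finite-dimensional space. We study how far this assumption can be relaxed for the components when the means are sufficiently smooth and the score variances are distinct. The answer depends on the number of intensity components. With one, or with two and distinct canonical correlations, the rate $n^{-1/2}$ is attained for every Hölder exponent $\alpha>0$ and in every dimension $d$. With three or more, the minimax rate is $\max\{n^{-1/2},n^{-4\alpha/(4\alpha+d)}\}$. The lower bound is built from Euler's equations for a rigid body. We also show that the condition on the canonical correlations cannot be omitted.

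## 1 Introduction

In longitudinal studies, the times at which a subject is measured are often related to the values that are measured. Gervini and Baur (2020) describe this relation by expanding the log-intensity of the times in $p_1$ principal components and the response in $p_2$ principal components. Their parameter of interest is the cross-covariance $\Sigma_{uv}$ of the two score vectors. They prove $\sqrt n$-asymptotic normality when the means and components lie in a fixed basis space. They leave the nonparametric case open, anticipating slower rates.

The closest later work is Xu et al. (2024). Assuming three derivatives, they estimate the cross-covariance surface at a bivariate smoothing rate and test independence with a $\sqrt n$-normalized statistic. For noninformative grids, Hall et al. (2006) obtain $\sqrt n$-consistent eigenvalue estimators for smooth curves, and Bourarach et al. (2026) give eigenvalue lower bounds on fixed grids. These papers do not determine how much smoothness is needed to estimate $\Sigma_{uv}$.

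There is a natural guess. Score variances are integrals of squared loadings, and quadratic functionals of an $\alpha$-Hölder function of $d$ variables usually require $\alpha\ge d/4$ for the parametric rate (Bickel and Ritov, 1988; Birgé and Massart, 1995). We show that, for smooth means and distinct score variances, the guess is right if $p_1\ge3$. It is wrong if $p_1=1$, and also if $p_1=2$ and the canonical correlations are distinct. In those cases any $\alpha>0$ is enough, whatever the value of $p_2$.

Our estimator removes the error of a pilot estimator to arbitrarily high order. Corrections of this kind are known for partially linear models with non-normal treatment noise (Mackey et al., 2018; Jin et al., 2025) and for conditional likelihood models (Bonhomme et al., 2024). Our lower bound combines moment-matching priors (Lepski et al., 1999) with measure-preserving transformations of the latent variables, a familiar source of non-identifiability in nonlinear independent component analysis (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022). The present model is identifiable. What is new is that rough components can imitate such a transformation to all orders, and that the existence of a suitable transformation decides the rate.

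## 2 Latent variable model

Let $\mathcal S=[0,1]^d$. Each of $n$ independent subjects has an unobserved intensity and an unobserved response curve,
$$
\log\Lambda(x)=\mu(x)+\sum_{k=1}^{p_1}u_k\phi_k(x),\qquad G(x)=\nu(x)+\sum_{l=1}^{p_2}v_l\psi_l(x).
$$
The $\phi_k$s are orthonormal in $L^2(\mathcal S)$, and so are the $\psi_l$s. The vector $(u,v)$ is $N(0,\Sigma)$, with diagonal blocks $\operatorname{diag}(\sigma_u^2)$ and $\operatorname{diag}(\sigma_v^2)$ and off-diagonal block $\Sigma_{uv}$. We write $\rho$ for the cross-correlation matrix.

Given $(u,v)$, the points $x_1,\dots,x_m$ form a Poisson process with intensity $\Lambda$. We observe these points and the marks $y_j=G(x_j)+\eta_j$, where the errors are independent $N(0,\sigma_\eta^2)$. The dimensions $p_1$ and $p_2$ are known, and $\theta$ collects the other parameters.

Fix $0<\alpha\le1$ and put $N=\lceil4d/\alpha\rceil+1$. Let $\mathcal W^k$ be the $L^2$-Sobolev space of order $k$ on $\mathcal S$. The space $\mathcal B$ of means is either $\mathcal W^{dN}$ or a fixed finite-dimensional space of Lipschitz functions in $\mathcal W^d$, such as cubic splines when $d=1$. Let $\Theta_L$ be the set of parameters satisfying the following assumptions.

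**A1** The $\alpha$-Hölder norms of the $\phi_k$s and $\psi_l$s are at most $L$.

**A2** The means $\mu$ and $\nu$ belong to $\mathcal B$ and have norms at most $L$.

**A3** The eigenvalues of $\Sigma$, and $\sigma_\eta^2$, lie in $[1/L,L]$. The sequences $\sigma_{uk}^2$ and $\sigma_{vl}^2$ decrease by at least $1/L$ at each step.

Let $\Theta_L^*\subseteq\Theta_L$ be the subset where the next assumption also holds.

**A4** Either $p_1=1$, or $p_1=2$ and the two eigenvalues of $\rho\rho^T$ differ by at least $1/L$.

These eigenvalues are the squared canonical correlations, with a zero appended if $p_2=1$.

Since the signs of the components are arbitrary, we use the loss $\ell(A,B)=\min\|A-D_1BD_2\|_F$, where the minimum is over diagonal sign matrices. The minimax risk over a class $\Theta$ is
$$R_n(\Theta)=\inf_{\hat\Sigma}\sup_{\theta\in\Theta}E_\theta\,\ell(\hat\Sigma,\Sigma_{uv}).$$

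It is convenient to standardize the scores. Put $U_k=u_k/\sigma_{uk}$ and $V=\operatorname{cov}(v\mid u)^{-1/2}v$. Then
$$
\log\Lambda=\mu+a^TU,\qquad G=\nu+b^TV,\qquad U\sim N(0,I),\qquad V\mid U\sim N(\Gamma U,I), \tag{1}
$$
and $H:=\Gamma^T\Gamma=(I-\rho\rho^T)^{-1}-I$. The eigenvalue gap in A4 is inherited by $H$.

Conversely, given any representation (1), let $S_a=\int aa^T$ and $S_b=\int bb^T$. Then
$$
\Sigma_{uv}=O_a^TS_a^{1/2}\Gamma^TS_b^{1/2}O_b, \tag{2}
$$
where the columns of $O_a$ and $O_b$ are the ordered eigenvectors of $S_a$ and of $S_b^{1/2}(I+\Gamma\Gamma^T)S_b^{1/2}$. Under A3, and up to signs, (2) is a Lipschitz and locally smooth function of $(S_a,S_b,\Gamma)$.

## 3 Minimum distance estimation

For $\kappa\in\{0,1,2\}^r$, consider the marked product density
$$
\lambda_\theta^\kappa(x_1,\dots,x_r)=E_\theta\prod_{j=1}^r\Lambda(x_j)\{G(x_j)+\eta_j\}^{\kappa_j}.
$$
Each subject defines a signed measure with mass $y_{j_1}^{\kappa_1}\cdots y_{j_r}^{\kappa_r}$ at every $r$-tuple $(x_{j_1},\dots,x_{j_r})$ of distinct points. The expectation of this measure has density $\lambda_\theta^\kappa$. Let $\hat\lambda^\kappa$ be its average over a subsample. We split the subjects into three subsamples of nearly equal size.

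Let $\mathsf d(\theta,\theta')$ be the largest sup-norm difference between corresponding parameters, minimized over the signs of the components. Let $\Theta$ be $\Theta_L^*$ or $\Theta_L$. All selections below are made from a countable $\mathsf d$-dense subset of $\Theta$, which ensures measurability.

The first subsample gives a pilot estimator. Divide $\mathcal S$ and $\mathcal S^2$ into cubes of side $h_0=1/\lceil n^{1/(8d+4\alpha)}\rceil$. Choose $\theta_0\in\Theta$ so that the cube averages of $\lambda_{\theta_0}^\kappa$ are within $2h_0^\alpha$ of those of $\hat\lambda^\kappa$ for all $r\le2$. If there is no such parameter, use a fixed one. A subscript zero will refer to this pilot.

Put $z=(\phi_0,\psi_0)/(2L)$, so that every coordinate of $z$ is bounded by $1/2$. For a function or signed measure $F$ on $\mathcal S^r$, define
$$
\|F\|_*=\sup\Big|\int\prod_{j=1}^r g_j(x_j)\,z(x_j)^{\mathbf k_j}\,dF\Big|,
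$$
where the supremum is over $\|g_j\|_{\mathcal W^d}\le1$ and all multi-indices $\mathbf k_j$. For arrays and polynomials we take the maximum over entries or coefficients.

Let $M_\theta^\kappa=\lambda_\theta^\kappa/\lambda_{\theta_0}^{(0,\dots,0)}$, and define $\hat M^\kappa$ in the same way from the second subsample. Our first estimator $\hat\theta_1$ minimizes, to within $1/n$,
$$
\max_{r\le3N+7}\ \max_{\kappa\in\{0,1,2\}^r}\|\hat M^\kappa-M_\theta^\kappa\|_* \tag{3}
$$
over $\theta\in\Theta$ with $\mathsf d(\theta,\theta_0)<C_0h_0^\alpha$. The constant $C_0$ is given by Lemma 1.

Without A4 we need one more term. Let $f=S_{a_0}^{-1}a_0$. For a multi-index $\mathbf j\in\mathbb N^{p_1}$, let $f^{\mathbf j}(\mathbf s)=\prod_{l\le|\mathbf j|}f_{k_l}(s_l)$, where each index $k$ occurs $j_k$ times. Define the vector
$$
Q_\theta(x)=\Big(\int M_\theta^{(0,\dots,0)}(x,\mathbf s)f^{\mathbf j}(\mathbf s)\,d\mathbf s\Big)_{|\mathbf j|\le N}.
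$$
Let $\hat Q$ and $\hat Q'$ be its histogram estimators from the second and third subsamples, on cubes of side
$$h=1/\lceil n^{2/(4\alpha+d)}\rceil. \tag{4}$$
The estimator $\hat\theta_2$ is defined like $\hat\theta_1$, with $\|\hat Q\hat Q'^T-Q_\theta Q_\theta^T\|_*$ added to (3). Both factors in each product are evaluated at the same $x$.

## 4 Asymptotics

Put $r_n=n^{-4\alpha/(4\alpha+d)}$, and note that $\sqrt n\,r_n\to\infty$ exactly when $\alpha<d/4$. The constants in the upper bounds depend only on $d,\alpha,p_1,p_2,L$ and $\mathcal B$. The proofs are in the Supplementary Material, which follows the references.

**Theorem 1.** *Under A1–A4, for every $0<\alpha\le1$,*
$$\sup_{\theta\in\Theta_L^*}E_\theta\,\ell\{\Sigma_{uv}(\hat\theta_1),\Sigma_{uv}(\theta)\}\le Cn^{-1/2}.$$

**Theorem 2.** *Under A1–A3, for every $p_1$ and $0<\alpha\le1$,*
$$\sup_{\theta\in\Theta_L}E_\theta\,\ell\{\Sigma_{uv}(\hat\theta_2),\Sigma_{uv}(\theta)\}\le C\max(n^{-1/2},r_n).$$

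The next theorem shows that Theorem 1 does not extend to three components or to tied canonical correlations.

**Theorem 3.** *Let $\alpha<d/4$. Let $\bar\theta\in\Theta_{L/2}$ have $\int\bar\phi_k\ne0$ for some $k$, and let $\mathcal U$ be any $\mathsf d$-neighborhood of $\bar\theta$ in $\Theta_L$.*

*(a) Suppose $p_1\ge3$. With the other parameters of $\bar\theta$ fixed, for Lebesgue-almost every admissible $\bar\Sigma_{uv}$,*
$$\liminf_n R_n(\mathcal U)/r_n>0.$$
*This holds even if $\mu$, $\nu$, $\sigma_\eta$ and the canonical correlations are known.*

*(b) Suppose $p_1=2$, $\bar\rho\bar\rho^T$ is a positive multiple of $I$, and the components of $\bar\theta$ belong to $\mathcal B$. Then*
$$\liminf_n R_n(\mathcal U)/\min(r_n,n^{-1/4})>0.$$

No estimator can improve on $n^{-1/2}$, since this is the rate for a normal covariance when the scores themselves are observed. We therefore have the following.

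**Corollary.** *For $L$ large enough,*
$$
R_n(\Theta_L^*)\asymp n^{-1/2}\quad\text{if }p_1\le2,\qquad\quad R_n(\Theta_L)\asymp\max(n^{-1/2},r_n)\quad\text{if }p_1\ge3 .
$$

Informally, the number three arises as follows. An oscillation of $a$ that is too fine to resolve adds nonlinear terms in $U$ to the locally averaged log-intensity. These terms go unnoticed only if they can be absorbed into a change of variables $U\mapsto U+w(U)$. Normality of $U$ forces the highest-degree part of $w$ to be orthogonal to $U$, and the marks force it to be orthogonal to $HU$. Under A4 no direction is left. In three dimensions there remains $w(U)=U\times HU$, which is the vector field of Euler's equations for a free rigid body.

## 5 Examples

The simplest instance of Theorem 3(a) has $p_1=3$, $p_2=1$ and $\int\phi_3\neq0$, with only $u_1$ correlated with the response. The Euler flow then rotates $(U_2,U_3)$ by an angle proportional to $U_1$. The proof shows that for $\alpha<d/4$ this conceals a change of order $r_n$ in $\operatorname{cov}(u_2,v_1)$.

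Both cases with $p_1=2$ appear in Gervini and Baur (2020). For their auction data the fitted $\rho\rho^T$ has eigenvalues of about $.90$ and $.71$, which is the configuration covered by A4. Their simulation model has $\rho=.7I$ and $\phi_1(x)=\sqrt2\sin\pi x$. It satisfies the hypotheses of Theorem 3(b) when $\mathcal B=\mathcal W^{N}$ and $L$ is large. Thus, for $\alpha<1/4$, no estimator is uniformly $\sqrt n$-consistent on a neighborhood of that model.

## 6 Discussion

For smooth means, the parametric assumption on the components can be replaced by any Hölder condition under A4 without changing the rate. With three or more intensity components, the sharp requirement is $\alpha\geq d/4$.

Our estimators establish these rates but are not practical algorithms. They use moments of order proportional to $d/\alpha$ and depend on exact normality of the scores. We have not derived their limit distributions or minimized the smoothness required of the means. In the setting of Theorem 3(b), our bounds match for $d/12\le\alpha<d/4$, and the exact rate for smaller $\alpha$ remains open.

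---

# Supplementary Material

## S1 Preliminary results

We use three standard facts (Adams and Fournier, 2003, chs. 4–5). The space $\mathcal W^d$ is a Banach algebra. It embeds continuously in $C(\mathcal S)$. Finally, $\|g\|_{\mathcal W^d}\le C\|g\|_2^{1-1/N}\|g\|_{\mathcal W^{dN}}^{1/N}$. Hence, for either choice of $\mathcal B$, any difference $g$ of two admissible means satisfies
$$\|g\|_{\mathcal W^d}\le C\|g\|_2^{1-1/N}. \tag{5}$$

The seminorm of Section 3 has the following properties.

- $\|F\|_*\le C\|F\|_{L^1}$.
- $\|FF'\|_*\le\|F\|_*\|F'\|_*$ for scalar functions of disjoint sets of variables.
- Integrating out a variable is a bounded operation. So is multiplication by a coordinate of $z(x_j)$, or by $g(x_j)$ with $\|g\|_{\mathcal W^d}\le C$.

**Lemma 1.** *There is a constant $C_0$ such that $\mathsf d(\theta,\theta_0)<C_0h_0^\alpha$ with probability at least $1-Cn^{-1/2}$, uniformly over $\theta\in\Theta$.*

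*Proof.* Each empirical cube average has variance at most $C/(nh_0^{2d})$. By Chebyshev's inequality and a union bound, all of them are within $h_0^\alpha$ of their expectations, except with probability $C/(nh_0^{4d+2\alpha})\le Cn^{-1/2}$. On that event the pilot exists. Since the product densities are uniformly $\alpha$-Hölder, $\|\lambda^\kappa_\theta-\lambda^\kappa_{\theta_0}\|_\infty\le Ch_0^\alpha$ for $r\le2$.

Put $\gamma(x,x')=\phi(x)^T\Sigma_{uv}\psi(x')$ and $\nu^*(x)=\nu(x)+\gamma(x,x)$. Exponential tilting of the normal law, as in Xu et al. (2024), gives
$$
\begin{gathered}
\lambda^{(0)}=e^{\mu+|a|^2/2},\qquad \lambda^{(0,0)}=\lambda^{(0)}(x)\lambda^{(0)}(x')e^{a(x)^Ta(x')},\qquad \lambda^{(1)}/\lambda^{(0)}=\nu^*,\\
\lambda^{(0,1)}/\lambda^{(0,0)}=\nu^*(x')+\gamma(x,x'),\qquad \lambda^{(2)}/\lambda^{(0)}=\operatorname{var}G(x)+\sigma_\eta^2+\nu^{*2},\\
\lambda^{(1,1)}/\lambda^{(0,0)}=\operatorname{cov}\{G(x),G(x')\}+\{\nu^*(x)+\gamma(x',x)\}\{\nu^*(x')+\gamma(x,x')\}.
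\end{gathered}
$$
So the means, the three covariance kernels and $\sigma^2_\eta$ differ from their pilot values by $O(h_0^\alpha)$ uniformly. By the gaps in A3, the same holds for the eigenvalues, and for the eigenfunctions in $L^2$ up to sign. The eigenfunction equations turn this into a sup-norm bound. Finally, $\Sigma_{uv}=\iint\phi(x)\gamma(x,x')\psi(x')^T\,dx\,dx'$. ∎

For a polynomial $F$ in $U$, write $\mathcal HF(t)=EF(t+U)$ with $U\sim N(0,I)$. Suppose $F(\mathbf x;U)$ has degree at most $q$, with coefficients depending on a possibly empty tuple $\mathbf x$. Define, for $|\mathbf j|\le q$,
$$
(\mathcal TF)_{\mathbf j}(\mathbf x)=\int\mathcal HF\Big(\mathbf x;\sum_ia_0(x_i)+\sum_la_0(s_l)\Big)f^{\mathbf j}(\mathbf s)\,d\mathbf s .
$$

**Lemma 2.** *The map $\mathcal T$ acts on the coefficients of $F$ as an invertible matrix. The entries of this matrix and of its inverse are polynomials in the $a_0(x_i)$, with degrees and coefficients bounded in terms of $q$ and the class. In particular, $\|F\|_*\le C\|\mathcal TF\|_*$.*

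*Proof.* Both $\mathcal H$ and translation by $\sum_i a_0(x_i)$ are unitriangular on polynomials. Let $T_kF(t)=\int f_k(s)F(t+a_0(s))\,ds$. It remains to invert $F\mapsto(T^{\mathbf j}F(0))_{|\mathbf j|\le q}$.

Since $\int fa_0^T=I$, Taylor's formula shows that $\tilde T_k:=T_k-\int f_k$ equals $\partial_k$ plus derivatives of higher order. Hence $(\tilde T^{\mathbf j}F(0))_{\mathbf j}$ is a unitriangular transform of $(\partial^{\mathbf j}F(0))_{\mathbf j}$. By the binomial formula it is also a unitriangular transform of $(T^{\mathbf j}F(0))_{\mathbf j}$. All the coefficients involved are bounded. ∎

## S2 A stability inequality

Let $\theta,\theta'\in\Theta_L$ be within $\mathsf d$-distance $\epsilon$ of $\theta_0\in\Theta_L$, with their signs aligned to $\theta_0$. For any quantity $X$ write $\Delta X=X_\theta-X_{\theta'}$. Put
$$\delta_1=\max_{r\le3N+7}\max_\kappa\|\Delta M^\kappa\|_*,\qquad \delta_2=\delta_1+\|\Delta(QQ^T)\|_*.$$

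**Proposition.** *For all sufficiently small $\epsilon$,*
$$\ell\{\Sigma_{uv}(\theta),\Sigma_{uv}(\theta')\}\le C(\delta+\epsilon^{N+1}),$$
*with $\delta=\delta_1$ if $\theta_0$ satisfies A4, and with $\delta=\delta_2$ in general.*

*Proof.* Define the polynomials
$$
P(x;U)=e^{\mu(x)-\mu_0(x)}\sum_{j=0}^N\frac{[\{a(x)-a_0(x)\}^TU]^j}{j!},
$$
$$
F^\kappa(\mathbf x;U)=\prod_jP(x_j;U)\;E\Big[\prod_j\{G(x_j)+\eta_j\}^{\kappa_j}\,\Big|\,U\Big].
$$
Their coefficients are uniformly within $O(\epsilon)$ of the pilot values, and the pilot value of $P$ is 1. Since $P$ is the Taylor polynomial of $\Lambda/\Lambda_0$, exponential tilting gives
$$
M^\kappa(\mathbf x)=\mathcal HF^\kappa\Big(\mathbf x;\sum_ja_0(x_j)\Big)+O(\epsilon^{N+1}) \tag{6}
$$
uniformly in $\mathbf x$.

Let $\mathcal K=\{(0),(1),(2),(1,1),(2,1),(2,1,1)\}$, and put
$$
D=\max_{\kappa\in\mathcal K}\|\Delta F^\kappa\|_*,\qquad \bar D=D^{N/(N+1)},\qquad e=\delta+\epsilon^{N+1}+\epsilon\bar D .
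$$
Since $D$ is bounded, $D\le C\bar D$. We write $X\approx Y$ for $\|X-Y\|_*\le Ce$. For factors $F,F'$ with patterns in $\mathcal K$ and disjoint variables, telescoping gives
$$\Delta(FF')\approx(\Delta F)F'_0+F_0\,\Delta F', \tag{7}$$
because the omitted terms are $O(\epsilon D)$. The same rule holds for any bounded number of factors.

*Step 1: the means.* Since $P(x;0)=e^{\mu-\mu_0}$,
$$c\|\Delta\mu\|_2^2\le\int\Delta\mu\;\Delta P(\cdot\,;0)\le D\|\Delta\mu\|_{\mathcal W^d}.$$
Also $P(\cdot\,;0)\Delta\nu=\Delta F^{(1)}(\cdot\,;0)-\nu'\Delta P(\cdot\,;0)$ has seminorm $O(D)$, so $\|\Delta\nu\|_2^2\le CD\|\Delta\nu\|_{\mathcal W^d}$. By (5),
$$\|\Delta\mu\|_2+\|\Delta\nu\|_2\le C\bar D. \tag{8}$$

*Step 2: the grid points.* Choose a polynomial vector field $w$ of degree at most $N$ such that $R(x;U)=\Delta P(x;U)-a_0(x)^Tw(U)$ satisfies
$$\int f(x)\,\mathcal HR(x;t+a_0(x))\,dx=0\quad\text{for all }t. \tag{9}$$
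This is possible, with coefficients $|w|\le CD$, because $w\mapsto\int f(x)a_0(x)^T\mathcal Hw(\cdot+a_0(x))\,dx$ is the identity plus a degree-lowering map.

Put $\nabla^*w=U^Tw-\nabla\cdot w$. Gaussian integration by parts gives, for every polynomial field,
$$t^T\mathcal Hw(t)=\mathcal H(\nabla^*w)(t). \tag{10}$$
Apply (6), (7) and (10) with $\kappa=(0,\dots,0)$. With $t=\sum_ja_0(x_j)$ we get
$$\sum_j\mathcal HR(x_j;t)+\mathcal H(\nabla^*w)(t)\approx0 .$$

Integrate all the variables against $f^{\mathbf j}$. The terms in $R$ vanish by (9), so $\mathcal T(\nabla^*w)\approx0$; the entry $\mathbf j=0$ is exactly zero by (10). Lemma 2 gives $\nabla^*w\approx0$. Now integrate all the variables except the first, which gives $\mathcal TR\approx0$. Thus
$$\nabla^*w\approx0,\qquad \Delta P\approx a_0^Tw. \tag{11}$$

*Step 3: the marks.* Take $\kappa\in\mathcal K$, write $F=F^\kappa$, and append up to $3N+4$ zeros to $\kappa$, with variables $s_l$. Let $t=\sum_j a_0(x_j)+\sum_l a_0(s_l)$. By (6), (7) and (11),
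$$\mathcal H(\Delta F)(t)+\Big\{t-\sum_ja_0(x_j)\Big\}^T\mathcal H(F_0w)(t)\approx0 .$$
Use (10) and $\nabla^*(F_0w)=F_0\nabla^*w-w^T\nabla F_0$, and then integrate against $f^{\mathbf j}(\mathbf s)$. All degrees are at most $3N+4$, so Lemma 2 gives
$$\Delta F\approx w^T\nabla F_0+F_0\sum_ja_0(x_j)^Tw. \tag{12}$$

Define
$$
\begin{aligned}
A(x;U)&=F^{(1)}-\nu P=P(x;U)\,b(x)^T\Gamma U,\\
K(x,x';U)&=F^{(1,1)}-F^{(1)}(x)F^{(1)}(x')=P(x;U)P(x';U)\,b(x)^Tb(x').
\end{aligned}
$$
By (8), both $\|\Delta A\|_*$ and $\|\Delta K\|_*$ are $O(\bar D)$. Moreover,
$$\Delta(\nu P)=\nu'\Delta P+P\Delta\nu\approx\nu'a_0^Tw+\Delta\nu\approx\nu_0a_0^Tw+\Delta\nu.$$
Together with (7) and (12), this gives
$$
\begin{aligned}
\Delta A&\approx b_0^T\Gamma_0w+(a_0^Tw)\,b_0^T\Gamma_0U-\Delta\nu,\\
\Delta K&\approx b_0(x)^Tb_0(x')\{a_0(x)+a_0(x')\}^Tw.
\end{aligned}\tag{13}
$$

*Step 4: the nonlinear part of $w$ is negligible.* Let a superscript $[j]$ denote the homogeneous part of degree $j$. By (11),
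$$U^Tw^{[j]}\approx\nabla\cdot w^{[j+2]}. \tag{14}$$
We claim that $w^{[j]}\approx0$ for all $j\ge2$.

(i) If $p_1=1$, this follows from (14) by downward induction on $j$.

(ii) Suppose $p_1=2$ and A4 holds. Put $\tilde f=S_{b_0}^{-1}b_0$ and $B(U)=\int\tilde f\,b^TP$. Then
$$\mathbf A:=\int\tilde fA=B(U)\Gamma U,\qquad \mathbf K:=\iint\tilde f(x)K\tilde f(x')^T=B(U)B(U)^T.$$
Since $B(0)=I+O(\epsilon)$, we have the identity of formal power series
$$\mathbf A^T\mathbf K^{-1}\mathbf A=U^THU. \tag{15}$$
With $Y(U)=\int\tilde f\,b_0^T(a_0^Tw)$, relation (13) becomes
$$\Delta\mathbf A\approx\Gamma_0w+Y\Gamma_0U-\int\tilde f\Delta\nu,\qquad \Delta\mathbf K\approx Y+Y^T.$$

The coefficients of degree at most $N+1$ on the left of (15) are smooth functions of the coefficients of $(\mathbf A,\mathbf K)$. Linearizing their differences at $(\Gamma_0U,I)$ therefore costs $O(\epsilon\bar D)$. The terms in $Y$ cancel, leaving
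$$U^T(\Delta H)U\approx2U^TH_0w-2U^T\Gamma_0^T\int\tilde f\Delta\nu .$$
Comparing terms of degree three and higher, $U^TH_0w^{[j]}\approx0$ for $j\ge2$.

Now use downward induction. If $w^{[j+2]}\approx0$, then $U^Tw^{[j]}\approx0$ by (14). In an eigenbasis of $H_0$, with eigenvalues $\chi_1$ and $\chi_2$, the two relations read
$$U_1w_1^{[j]}+U_2w_2^{[j]}\approx0,\qquad \chi_1U_1w_1^{[j]}+\chi_2U_2w_2^{[j]}\approx0 .$$
Since $|\chi_1-\chi_2|\ge1/L$, we get $w^{[j]}\approx0$.

(iii) Suppose $\delta=\delta_2$, with $p_1$ arbitrary. Let $\mathbf P$, $\mathbf 1$ and $\mathbf p$ be the coefficient vectors of $P$, $1$ and $P-1$. By (6), $Q_\theta=\mathcal T_\theta\mathbf P+O(\epsilon^{N+1})$, where $\mathcal T_\theta$ is $\mathcal T$ with the factor $\prod_lP(s_l;U)$ inserted inside $\mathcal H$.

By Lemma 2, the matrix $\mathcal E=\mathcal T^{-1}\mathcal T_\theta-I$ is a polynomial in $a_0(x)$ with coefficients $O(\epsilon)$, and $\Delta\mathcal E$ has coefficients $O(D)$. Put
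$$\mathbf q=\mathbf p+\mathcal E\mathbf P=\mathcal T^{-1}Q_\theta-\mathbf 1+O(\epsilon^{N+1}).$$
Since $\Delta Q\approx0$ and $\Delta(QQ^T)\approx0$, we have $\Delta(\mathbf q\mathbf q^T)\approx0$. Expanding the product gives
$$\|\Delta(\mathbf q\mathbf q^T-\mathbf p\mathbf p^T)\|_*\le C\epsilon\{D+\|\Delta(\mathbf p\mathbf p^T)\|_*\}.$$
So $\Delta(\mathbf p\mathbf p^T)\approx0$ for small $\epsilon$. For $2\le j\le N$, the definition of $P$ gives
$$P^{[j]}=P^{[j-1]}P^{[1]}/j-P^{[j]}(P^{[0]}-1),$$
whose right side is quadratic in $\mathbf p$. Hence $\Delta P^{[j]}\approx0$, and by (11), $w^{[j]}\approx\int f\Delta P^{[j]}\approx0$.

This proves the claim in all cases. Taking $j=0,1$ in (14), we conclude that $w\approx\Xi U$ for an antisymmetric matrix $\Xi$ with $|\Xi|\le CD$.

*Step 5: the linear part of $w$ is negligible.* Put $\omega(\mathbf x)=\prod_jP(x_j;0)$. We now have $\Delta\omega\approx0$ by (11), and $\|\Delta\omega\|_{L^1}\le C\bar D$ by (8).

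Suppose that $X=X_0+O(\epsilon)$ uniformly, where $X_0$ is a polynomial in the $z(x_j)$ with bounded degree and coefficients. Then $X\Delta\omega\approx0$. Since $\omega'\Delta X=\Delta(\omega X)-X\Delta\omega$, and multiplication by $1/\omega'$ is bounded,
$$\Delta X\approx\Delta(\omega X)/\omega'. \tag{16}$$

Apply (16) to the linear and quadratic coefficients in $\Delta P\approx a_0^T\Xi U$, and use $1/\omega'=1+O(\epsilon)$. This gives
$$\Delta a\approx\Xi^Ta_0,\qquad \Delta\{(a-a_0)(a-a_0)^T\}\approx0 .$$
Consequently $\Delta S_a\approx S_{a_0}\Xi-\Xi S_{a_0}$. The left side is diagonal. The right side has zero diagonal, and by A3 its other entries are at least $|\Xi_{kj}|/L$ in absolute value. Hence $\Delta S_a\approx0$ and $w\approx0$.

By (12), $D\le Ce$. Therefore $e\le\delta+\epsilon^{N+1}+C\epsilon\,e^{N/(N+1)}$, and Young's inequality yields
$$e\le C(\delta+\epsilon^{N+1}). \tag{17}$$

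*Step 6: conclusion.* Let $k(x,x')=b(x)^Tb(x')$. Given $U$, the joint cumulant of the squared mark at $x_1$ and the marks at $x_2$ and $x_3$ is $2k(x_1,x_2)k(x_1,x_3)$. After multiplication by $\prod_j P(x_j;U)$, this cumulant is a linear combination of products of the $F^\kappa$, $\kappa\in\mathcal K$, in disjoint variables. Its difference is thus $\approx0$.

Apply (16) to this expression at $U=0$, to $K$ at $U=0$, and to the linear coefficient of $A$, using (13). We obtain
$$\Delta\{k(x_1,x_2)k(x_1,x_3)\}\approx0,\qquad\Delta k\approx0,\qquad\Delta(b^T\Gamma)\approx0 .$$
Put $B_*=S_{b_0}^{-1}\int b_0b^T=I+O(\epsilon)$. By integration, the differences of $B_*S_bB_*^T$, $B_*B_*^T$ and $B_*\Gamma$ are all $O(e)$.

In each model, rotate $V$ so that $B_*$ is symmetric positive definite. This leaves the three matrices unchanged and makes $B_*=(B_*B_*^T)^{1/2}$. Hence $\Delta S_b$ and $\Delta\Gamma$ are $O(e)$. The proposition now follows from (2) and (17). ∎

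## S3 Proofs of Theorems 1 and 2

The loss is bounded, so the exceptional event of Lemma 1 contributes $O(n^{-1/2})$ to the risk. Off that event, condition on the pilot and apply the Proposition with $\epsilon=C_0h_0^\alpha$. The choice of $N$ gives $\epsilon^{N+1}\le Cn^{-1/2}$. By the triangle inequality, the value of $\delta$ between the estimator and the true parameter is at most $1/n$ plus twice the criterion at the true parameter. It remains to bound the expectation of that criterion.

Fix the multi-indices $\mathbf k=(\mathbf k_1,\dots,\mathbf k_r)$. The supremum over the $g_j$s in $\|\hat M^\kappa-M^\kappa_\theta\|_*$ is bounded by the norm of a centered independent average in the dual of the Hilbert space $(\mathcal W^d)^{\otimes r}$. Before centering, each summand has norm at most $C2^{-|\mathbf k|}\{\sum_j(1+y_j^2)\}^r$, and the last factor has a bounded second moment. Summing over $\mathbf k$,
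$$E\|\hat M^\kappa-M^\kappa_\theta\|_*\le Cn^{-1/2}\sum_{\mathbf k}2^{-|\mathbf k|}\le Cn^{-1/2}.$$
This proves Theorem 1.

For Theorem 2, let $\Pi$ denote averaging over the cubes of side $h$, so that $E\hat Q=\Pi Q$. For a fixed function $\xi\in L^2$, the same argument gives
$$E\|(\hat Q-\Pi Q)\xi\|_*\le Cn^{-1/2}\|\xi\|_2 .$$
Indeed, a summand now has norm at most $C2^{-|\mathbf k|}m^N\sum_j\Pi|\xi|(x_j)$. Its second moment is at most $C4^{-|\mathbf k|}\|\xi\|_2^2$, by the Cauchy–Schwarz inequality and Mecke's formula.

We also have $E\|\hat Q'\|_2^2\le C\{1+1/(nh^d)\}$. Write
$$\hat Q\hat Q'^T-\Pi Q\,\Pi Q^T=(\hat Q-\Pi Q)\hat Q'^T+\Pi Q(\hat Q'-\Pi Q)^T.$$
By independence of the subsamples, its expected seminorm is at most $C(n^{-1/2}+n^{-1}h^{-d/2})$.

For the bias, let $\xi=gz^{\mathbf k}$ be a test function. Then
$$\int\xi(QQ^T-\Pi Q\,\Pi Q^T)=\int(\xi-\Pi\xi)(QQ^T-\Pi Q\,\Pi Q^T)+\int\Pi\xi\,(Q-\Pi Q)(Q-\Pi Q)^T .$$
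The function $Q$ is $\alpha$-Hölder. Moreover $\|\xi-\Pi\xi\|_2\le Ch^\alpha$ uniformly, by Poincaré's inequality for $g$ and the boundedness of $|\mathbf k|2^{-|\mathbf k|}$. The bias is therefore $O(h^{2\alpha})$. With $h$ as in (4), both $h^{2\alpha}$ and $n^{-1}h^{-d/2}$ are $O(r_n)$. This proves Theorem 2. ∎

## S4 Proof of Theorem 3

Write $\bar\theta$ in the form (1), with loadings $\bar c=(\bar a,\bar b)$ and latent vector $Z=(U,V)\in\mathbb R^p$, where $p=p_1+p_2$. We construct two priors on the loadings, keeping $\Gamma$ and $\sigma_\eta$ fixed. Constants may now depend on $\bar\theta$.

Take $h$ as in (4). Put $\epsilon=\epsilon_0h^\alpha$ in case (a), and $\epsilon=\epsilon_0\min(h^\alpha,n^{-1/8})$ in case (b). Fix $J\ge3$ such that $n\epsilon^{2J+2}\to0$. We will choose a small constant $\tau>0$, and then a small constant $\epsilon_0>0$.

*Step 1: a flow.* In case (a), select three coordinates of $U$, including one with $\int\bar\phi_k\ne0$. Let $\Omega(U)$ be the matrix of the cross product with $U$ in these coordinates, extended by zero. Put
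$$w(U)=\Omega(U)HU,\qquad A(U)=\Gamma\Omega(U)\Gamma^T.$$
In case (b) we have $H=\chi I$ with $\chi>0$. Let $\Omega_2U=(-U_2,U_1)^T$, and put
$$w(U)=U_2\Omega_2U,\qquad A(U)=U_2\Gamma\Omega_2\Gamma^T/\chi.$$
In both cases $U^Tw=0$, $A$ is antisymmetric, and $A(U)\Gamma U=\Gamma w(U)$.

Let $\Phi_t$ be the flow of the quadratic field $\mathbf w(Z)=(w(U),A(U)V)$. It conserves $|U|$ and $|V|$, so it is defined for all $t$. It has the form
$$\Phi_t(Z)=(\Psi_t(U),O_t(U)V),$$
with $O_t(U)$ orthogonal and $O_t(U)\Gamma U=\Gamma\Psi_t(U)$. By homogeneity, $\Phi_t(\epsilon Z)=\epsilon\Phi_{\epsilon t}(Z)$. The residual $V-\Gamma U$ is only rotated by the flow, so it remains standard normal and independent of $U$.

In case (a), $\nabla\cdot w=0$ because $H$ is symmetric. Thus $\Psi_t$ preserves both volume and length, and $\Phi_t(Z)$ has exactly the distribution of $Z$.

In case (b), $\nabla\cdot w=U_1$. By Liouville's formula, the density of $\Psi_t(U)$ relative to $N(0,I)$ is
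$$\exp\Big\{-\int_0^t(\Psi_{-r}u)_1\,dr\Big\}=\exp\{-tu_1+O(t^2|u|^2)\}.$$
So the distribution of $\Phi_t(Z)$ is within Hellinger distance $O(t^2)$ of that of $Z-tz_*$, where $z_*=(e_1,\Gamma e_1)$.

*Step 2: imitating the flow by random loadings.* Let $\xi$ be uniform on $[-1,1]^p$. For $s=(s_1,s_2)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, define
$$
\mathcal G_x(s)=E\exp\big[\bar c(x)^T\{\Phi_{\tau\epsilon}(s)-s\}/\epsilon+\xi^T\Phi_{\tau\epsilon}(s)\big]. \tag{18}
$$
Since $\{\Phi_{\tau\epsilon}(s)-s\}/\epsilon=\int_0^\tau\mathbf w(\Phi_{r\epsilon}s)\,dr$, this is a smooth function of $(s,\bar c,\tau,\epsilon)$, including at $\epsilon=0$. At $\tau=0$ it is the moment generating function of $\xi$.

For polynomials $\pi$ of degree at most $J$ without constant term, consider the map
$$\pi\mapsto\big(E\{\xi+\nabla\pi(\xi)\}^{\mathbf j}\big)_{1\le|\mathbf j|\le J}.$$
Its Jacobian at zero is the positive definite Gram matrix with entries $E(\nabla\xi^{\mathbf j}\cdot\nabla\xi^{\mathbf k})$. By the inverse function theorem, for small $\tau$ there are polynomials $\pi_x$ such that
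$$E\{\xi+\nabla\pi_x(\xi)\}^{\mathbf j}=\partial^{\mathbf j}\mathcal G_x(0),\qquad|\mathbf j|\le J. \tag{19}$$
Their coefficients are bounded Lipschitz functions of $\bar c(x)$, uniformly in $\epsilon\le1$.

*Step 3: the priors.* Place independent copies of $\xi$ at the vertices of the grid of mesh $h$, and interpolate multilinearly. At each $x$, every coordinate of the interpolant has density at most $2^{d-1}$, because one interpolation weight is at least $2^{-d}$. Its distribution function $\mathcal F_x(t)$ is therefore Lipschitz in $t$ with constant $C$, and in $x$ with constant $C/h$.

Apply $2\mathcal F_x-1$ to each coordinate, and call the result $\xi^0(x)$. This field is $C/h$-Lipschitz and has the distribution of $\xi$ at every $x$. On each cube it depends only on the variables at the vertices of that cube. The cubes can thus be divided into $2^d$ classes, within each of which the restrictions of the field are independent.

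Put $\xi^1(x)=\xi^0(x)+\nabla\pi_x(\xi^0(x))$. Under prior $i\in\{0,1\}$ the loadings are $\bar c+\epsilon\xi^i$. The means are $\bar\mu$ and $\bar\nu$, except under prior 0 in case (b), where we use
$$\bar\mu-\tau\epsilon^2\bar a_1,\qquad\bar\nu-\tau\epsilon^2\bar b^T\Gamma e_1. \tag{20}$$
These belong to $\mathcal B$ by hypothesis.

The perturbations of the loadings have sup norm $O(\epsilon)$ and Hölder norm $O(\epsilon_0)$. The components are linear combinations of the loadings, with coefficients within $O(\epsilon)$ of their values at $\bar\theta$. Hence both priors are supported on $\mathcal U$ for small $\epsilon_0$ and large $n$.

*Step 4: the averaged models are close to each other.* Let $\varphi$ be the noise density. Given $Z$ and the loadings, the pairs $(x_j,y_j)$ form a Poisson process with intensity
$$\lambda(x,y;Z)=e^{\mu(x)+a(x)^TU}\varphi\{y-\nu(x)-b(x)^TV\}.$$
Let $\bar\lambda_i$ be its average under prior $i$. Let $\bar P_i$ be the distribution of one subject with conditional intensity $\bar\lambda_i(\cdot\,;Z)$. Finally, let $\tilde\lambda_0$ be $\bar\lambda_0$ computed without the shift (20), so that $\tilde\lambda_0=\bar\lambda_0$ in case (a).

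Put $s=\epsilon Z$, $t=\tau\epsilon^2$ and $y^\circ=y-\bar\nu-\bar b^TV$. Both $\bar\lambda_1(\cdot\,;Z)$ and $\tilde\lambda_0(\cdot\,;\Phi_tZ)$ have the form
$$e^{\bar\mu+\bar a^TU}\,E\{e^{X_1}\varphi(y^\circ-X_2)\}. \tag{21}$$
In the first case $X_1+X_2=s^T\xi^1(x)$. In the second case $X_1+X_2$ is the exponent in (18). In both cases $X_1$ depends on $s$ only through $s_1$, $X_2$ is linear in $s_2$, and $|X_1|+|X_2|\le C|s|$ for $|s|\le1$.

It follows that $E(e^{X_1}X_2^k)/k!$ is the part of $Ee^{X_1+X_2}$ that is homogeneous of degree $k$ in $s_2$. By (19), its two versions have the same Taylor polynomial of degree $J$ in $s$. Now expand $\varphi(y^\circ-X_2)$ in $X_2$ to order $J$. For $|s|\le1$ this gives
$$|\bar\lambda_1(\cdot\,;Z)-\tilde\lambda_0(\cdot\,;\Phi_tZ)|\le C|s|^{J+1}e^{\bar\mu+\bar a^TU}e^{C|y^\circ|}\varphi(y^\circ),$$
while (21) is at least $c\,e^{\bar\mu+\bar a^TU}e^{-C|y^\circ|}\varphi(y^\circ)$.

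The squared Hellinger distance between two Poisson processes is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$. Integrating over $Z$ and using convexity, the two resulting Cox processes have squared Hellinger distance at most
$$C\epsilon^{2J+2}+2P(|Z|>1/\epsilon)\le C\epsilon^{2J+2}.$$
In case (a) these processes have distributions $\bar P_1$ and $\bar P_0$, by Step 1. Hence $\mathrm{TV}(\bar P_0^n,\bar P_1^n)\to0$.

In case (b), Step 1 lets us replace $\Phi_tZ$ by $Z-tz_*$ at Hellinger cost $O(\epsilon^4)$. By (20), the intensities $\tilde\lambda_0(\cdot\,;Z-tz_*)$ and $\bar\lambda_0(\cdot\,;Z)$ differ only in that $\xi^0$ multiplies $s-\epsilon tz_*$ instead of $s$. The average over $\xi^0$ is a smooth even function of this vector. So for $|s|\le1$ the relative difference is at most $C\epsilon t(|s|+\epsilon t)e^{C|y^\circ|}$, which again costs $O(\epsilon^4)$. Hence
$$\mathrm{TV}(\bar P_0^n,\bar P_1^n)\le C\sqrt n\,\epsilon^4\le C\epsilon_0^4.$$

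*Step 5: each mixture is close to its averaged model.* Fix $i$ and condition on $Z_1,\dots,Z_n$. Expanding to first order as in Step 4, for $|Z|\le1/\epsilon$ and every realization of the loadings,
$$\int(\lambda-\bar\lambda_i)^2/\bar\lambda_i\,dy\le C\epsilon^2e^{C|Z|}.$$
With probability tending to one, $\max_l|Z_l|\le1/\epsilon$ and $\sum_le^{C|Z_l|}\le C'n$. We work on this event.

Let $\lambda$ and $\lambda'$ correspond to independent draws from the prior. The likelihood ratio of the mixture to the averaged Poisson model has second moment $E\exp(\sum_I\Upsilon_I)$, where $I$ ranges over the cubes and
$$
\Upsilon_I=\sum_{l=1}^n\int_I\int\frac{(\lambda-\bar\lambda_i)(\lambda'-\bar\lambda_i)}{\bar\lambda_i}(x,y;Z_l)\,dy\,dx .
$$
The $\Upsilon_I$s have mean zero, are bounded by $Cnh^d\epsilon^2$, and are independent within each of the $2^d$ classes. Hölder's inequality across classes and Hoeffding's lemma within classes bound the second moment by
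$$\exp(Cn^2h^d\epsilon^4)\le\exp(C\epsilon_0^4).$$
Combining this with Step 4, the two mixture distributions of the sample are within total variation distance $1/2$, for small $\epsilon_0$ and large $n$.

*Step 6: the targets are separated.* From (18),
$$\mathcal G_x(s)=1+|s|^2/6+\tau\bar c(x)^T\mathbf w(s)+O(|s|^3).$$
So $E\xi^i=0$ and $E\xi^i\xi^{iT}=I/3+i\tau\nabla^2(\bar c^T\mathbf w)$. Put $\zeta=\int\bar a$ and $\dot S=\nabla^2(\zeta^Tw)$. The term $\bar b^TA(U)V$ is bilinear in $(U,V)$, so it does not affect the diagonal blocks. Under prior $i$, therefore,
$$S_a=\bar S_a+\epsilon^2(I/3+i\tau\dot S)+O_P(\epsilon h^{d/2}),\qquad S_b=\bar S_b+\epsilon^2I/3+O_P(\epsilon h^{d/2}).$$
Since $\alpha<d/4$, we have $h^{d/2}=o(\epsilon)$. Differentiating (2) gives, up to signs,
$$\Sigma_{uv}=\bar\Sigma_{uv}+\epsilon^2(\Sigma'+i\tau\mathcal N\bar\Sigma_{uv})+o_P(\epsilon^2), \tag{22}$$
where $\Sigma'$ does not depend on $i$ or $\tau$, and
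$$\mathcal N_{kk}=\frac{\dot S_{kk}}{2\sigma_{uk}^2},\qquad\mathcal N_{kj}=\frac{\sigma_{uk}\dot S_{kj}}{\sigma_{uj}(\sigma_{uk}^2-\sigma_{uj}^2)}\quad(j\ne k).$$

We check that $\mathcal N\bar\Sigma_{uv}\ne0$. In case (b), $\zeta^Tw=U_2(\zeta_2U_1-\zeta_1U_2)$ with $\zeta\ne0$. So $\mathcal N\ne0$, and $\bar\Sigma_{uv}$ has rank two.

In case (a), $\dot S=H\Omega(\zeta)-\Omega(\zeta)H$, so $\mathcal N\bar\Sigma_{uv}$ is a rational function of $\bar\Sigma_{uv}$. Choose $k\ne j$ with $\Omega(\zeta)_{kj}\ne0$. If the only nonzero entry of $\bar\Sigma_{uv}$ is in position $(j,1)$, then $H=\chi e_je_j^T$ with $\chi>0$, and $\dot S_{kj}=-\chi\Omega(\zeta)_{kj}\ne0$. Hence $(\mathcal N\bar\Sigma_{uv})_{k1}\ne0$. The rational function is not identically zero, so it vanishes only on a null set.

It remains to account for signs. A sign change that moves $\bar\Sigma_{uv}$ moves it by a fixed amount. A sign change that fixes $\bar\Sigma_{uv}$ can map $\Sigma'$ to $\Sigma'+\tau\mathcal N\bar\Sigma_{uv}$ for at most one $\tau$. Choose $\tau$ outside this finite set. The two centers in (22) are then at $\ell$-distance at least $c\epsilon^2$.

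Given any estimator, guess the prior by taking the nearer center. By Step 5, the two error probabilities of this guess add up to at least $1/2$. By (22), under one of the priors the loss then exceeds $c\epsilon^2/4$ with probability at least $1/4-o(1)$. Thus $R_n(\mathcal U)\ge c'\epsilon^2$ for large $n$. Finally, $\epsilon^2\asymp r_n$ in case (a) and $\epsilon^2\asymp\min(r_n,n^{-1/4})$ in case (b). In case (a), both priors leave $\mu$, $\nu$, $\sigma_\eta$ and the canonical correlations at their values under $\bar\theta$, which gives the last assertion of that part. ∎
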